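# Consistency of GUIDE regression trees for longitudinal and multiresponse data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing consistency results for GUIDE regression trees assume that the regression function becomes nearly constant within the terminal nodes. We determine when the chi-squared tests that select the split variables bring this about, for trees whose cuts are kept away from the ends of the nodes. Suppose there are $M$ subjects and $p$ continuous predictors, the log density of the data is Hölder of order $\alpha$ in the predictors, and nodes are split until they hold fewer than $M^\kappa$ subjects. If $\kappa<\{2\alpha/(2\alpha+1)\}^{p-1}$ and cuts are chosen from a grid, the estimate converges at a polynomial rate at every point. The time points may be fixed or random, within-subject correlation is unrestricted, and the regression function need have no special structure. A version for exhaustive search is also given. The bound on $\kappa$ is sharp: above it, the estimate is inconsistent in an additive model with normal errors.

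## 1. Introduction

A regression tree estimates a regression function by cutting the predictor space into rectangles, one variable at a time, and averaging the responses in each. CART [Breiman et al. (1984)] chooses the variable and the cut together. GUIDE [Loh (2002)] chooses the variable first, by chi-squared tests on the signs of residuals. Loh and Zheng (2013) extend it to multiresponse and longitudinal data by testing the sign patterns of whole residual trajectories.

Loh and Zheng (2013, Section 9) obtain pointwise consistency by assuming, among other things, that the oscillation of the regression function within the terminal nodes tends to zero. These conditions, their (A3) and (B2), concern the output of the algorithm and are not verified for it. Chaudhuri et al. (1994, 1995) likewise assume that the nodes shrink. The assumption is not innocuous, because the tests see only signs and four groups of each predictor and can miss a large effect. Schlosser, Hothorn and Zeileis (2019) study the resulting loss of power by simulation.

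One line of theory builds the shrinkage into the tree. Meinshausen (2006) and Wager and Athey (2018) require each variable to be selected with probability bounded below. Young and Bühlmann (2025), who treat clustered data, require each variable to take a fixed share of the splits on every path. Bladt and Lemvig (2026) study honest trees, whose splits and averages use separate data. Bettinger, Portier and Saumard (2026) obtain optimal rates by constraining the shapes of the nodes.

A second line keeps the CART criterion and restricts the regression function. Scornet, Biau and Vert (2015) and Klusowski and Tian (2024) assume additivity. Chi et al. (2022) assume that every node admits a split with sufficient impurity decrease, and Xu, Cai and Tan (2026) derive pointwise rates under conditions that include this one. These arguments rest on the selected variable maximizing the impurity decrease, which the GUIDE variable need not do. We know of no earlier proof that the GUIDE tests make the nodes shrink.

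The purpose of this article is to replace (A3) and (B2) by conditions on the distribution of the data and to find how small the nodes must be. Neither device above is used. A variable whose effect is invisible to the tests is still selected often, because its statistic is sometimes large by chance while its competitors eventually run out of signal. The main difficulty is that every node is itself chosen with the data on which the next tests are performed.

Section 2 describes the algorithm and Section 3 states the results. Section 4 controls the averages within nodes, and Section 5 proves that the nodes shrink. Section 6 shows that the bound on the node size is sharp. Section 7 contains some remarks.

## 2. Multivariate GUIDE algorithm

Subject $i=1,\dots,M$ has a vector $x_i\in[0,1]^p$ of values of the predictors $X_1,\dots,X_p$, where $p\ge2$, and a *record* $w_i$. The record consists of a schedule of $m_i\ge1$ times $u_{ij}\in U$ and the responses $y_{ij}$ at those times. There are two cases.

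- For *fixed time points*, which include multiresponse data, $U$ has $d$ elements and $U_1,\dots,U_d$ are its singletons. Each time occurs at most once in a schedule and may be missing.
- For *random time points*, $U$ is a compact interval divided into subintervals $U_1,\dots,U_d$.

A node $t$ is a rectangle with side lengths $h_l(t)$ that contains $n(t)$ subjects. We write $i\in t$ for $x_i\in t$. Fix $\kappa,a_1\in(0,1)$, $a_2\in[0,1]$, $\Lambda>0$ and an integer $Q\ge3$.

**Algorithm 2.1.** Starting from $[0,1]^p$, split each node $t$ with $n(t)\ge M^\kappa$ as follows.

1. Compute a reference curve from the records in $t$. For fixed time points, use the mean observed response at each time. For random time points, use lowess or any other smoother, truncated to $[-\Lambda,\Lambda]$.
2. Give each subject a pattern $Z\in\{-1,1\}^d$. Set $Z_r=1$ if the subject has a response in $U_r$ and at least half of its responses there exceed the curve. Otherwise set $Z_r=-1$.
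3. For each $l$, divide the values of $X_l$ in $t$ into four groups at $\bar x$ and $\bar x\pm s\sqrt3/2$, where $\bar x$ and $s$ are their mean and standard deviation. Cross-tabulate groups and patterns, omitting empty rows and columns. Let $\chi_l^2(t)$ be the Pearson statistic and $P_l(t)$ its $p$-value, with $P_l(t)=1$ if there are no degrees of freedom.
4. If $\min_lP_l(t)<a_1$, select the minimizing variable. Otherwise compute an interaction $p$-value for each pair of variables, from their values and the records in $t$. If the smallest is below $a_2$, select that pair. Otherwise select the variable minimizing $P_l(t)$.
5. Split on the selected variable, or on the member of the selected pair with the longer side. The cut must leave at least a fraction $1/Q$ of the side in each child. Choose it by least squares, or by any rule that depends only on $t$, its records and its values of the selected variable or pair.

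Ties are broken in a fixed order. We consider two sets of candidate cuts in step 5.

- *Grid search* uses the $Q-1$ points that divide the side into equal parts.
- *Full search* uses all permitted multiples of $M^{-3}$. Under condition (C1) below, these separate any two sample values with probability $1-O(M^{-1})$, so the search is in effect exhaustive over the middle section of the side.

A node with no candidate cut is terminal.

Apart from the truncation, steps 1–4 are those of Loh and Zheng (2013) for large nodes. Step 5 departs from their method by excluding end cuts and by replacing the pair search of Loh (2009) with a comparison of lengths. The choice $a_2=0$ is allowed, and then the main effect tests alone decide which variable is split.

The algorithm has the following *deletion property*. If $X_k$ is neither the selected variable nor a member of the selected pair, the same split results when $X_k$ is deleted from the list of predictors, with $a_1$ and $a_2$ unchanged.

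## 3. Asymptotic consistency

Let the pairs $(x_i,w_i)$ be independent and identically distributed. Let $\nu$ be the measure on records that gives the schedule its marginal law and gives the responses Lebesgue measure. We make the following assumptions.

**(C1)** The pair $(x_i,w_i)$ has a positive density $f$ with respect to $dx\,d\nu(w)$. For some $\alpha\in(0,1]$ and $\lambda>0$,
$$
|\log f(x,w)-\log f(x',w)|\le L(w)\|x-x'\|_\infty^\alpha,\qquad \int Fe^{\lambda L}\,d\nu<\infty,
$$
where $F(w)=\sup_xf(x,w)$.

**(C2)** $y_{ij}=g(x_i,u_{ij})+\varepsilon_{ij}$, where $g$ is Hölder continuous of some positive order. Given $x_i$ and the schedule, each $\varepsilon_{ij}$ has mean zero and variance at most $\sigma^2$.

**(C3)** For fixed time points, the probability of observing each $u\in U$, given $x_i$, is bounded away from zero. For random time points, $E(m_i^2\mid x_i)$ is bounded and, given $x_i$ and $m_i$, the average of the densities of the $u_{ij}$ lies between two positive constants on $U$.

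Condition (C1) holds, for example, if $g$ and the positive density of $x_i$ are Hölder of order $\alpha$, the schedule has bounded length and is independent of $x_i$, and the errors are multivariate normal or $t$ with a fixed nonsingular covariance matrix for each length. Condition (C2) places no restriction on correlation within subjects and allows unequal variances. Condition (C3) allows the times to depend on each other and on $x_i$.

Let $t(x)$ be the terminal node containing $x$. The estimate is $\hat g(x,u)=\hat g_{t(x)}(u)$, where
$$
\hat g_t(u)=\frac{\sum_{i\in t}\sum_j\omega(u_{ij})y_{ij}}{\sum_{i\in t}\sum_j\omega(u_{ij})}
$$
and $0/0=0$. For fixed time points, $\omega(u')=I(u'=u)$. For random time points, $\omega(u')=b^{-1}K\{(u'-u)/b\}$ with $b=M^{-\beta}$ and $0<\beta<\kappa$. The kernel $K$ is nonnegative, bounded, supported on $[-1,1]$ and bounded away from zero near the origin. The same data are used to grow the tree and to compute $\hat g$.

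Define
$$
\theta=\frac{2\alpha}{2\alpha+1},\qquad \kappa^*=\theta^{\,p-1}.
$$

**Theorem 3.1.** *Assume (C1)–(C3) and $0<\kappa<\kappa^*$.*

*(a) With grid search, there are constants $c,C>0$ such that, for every $x\in[0,1]^p$, $u\in U$ and $M$,*
$$
P\{\max_l h_l(t(x))>M^{-c}\}\le CM^{-c},\qquad
P\{|\hat g(x,u)-g(x,u)|>M^{-c}\}\le CM^{-c}.
$$

*(b) With full search, assume also that $m_i$ is bounded and that the reference curves, before truncation, lie in a fixed finite-dimensional linear space. (Both hold automatically for fixed time points.) Then, for every $u\in U$ and $\epsilon>0$,*
$$
\int_{[0,1]^p}P\{|\hat g(x,u)-g(x,u)|>\epsilon\}\,dx\to0 .
$$

The theorem covers, for instance, $g(x)=\prod_{l\le3}(x_l-1/2)$ with uniform predictors and normal errors. This function is not additive, and no split of the root reduces its population impurity. Its sign probabilities show neither main effects nor pairwise interactions at the root.

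**Theorem 3.2.** *For every $p\ge2$, $\alpha\in(0,1]$ and $Q\ge3$, there is a model satisfying (C1)–(C3), with one time point, uniform predictors, additive $g$ and independent standard normal errors, that has the following property. For every $\kappa\in(\kappa^*,1)$ and either search,*
$$
P\{\hat g(x)-g(x)>1/20\}\to1
$$
*at $x=0$. If $\alpha=1$, then $g$ can be infinitely differentiable and the conclusion holds at every point of a cube of positive volume. It remains true however the tree is pruned.*

This model satisfies conditions (A1) and (A2) of Loh and Zheng (2013), which ask for independent errors and diverging node sizes. For smooth models the critical exponent is $(2/3)^{p-1}$. A rate-optimal histogram for a Lipschitz function has about $M^{2/(p+2)}$ subjects per cell, so that node size makes GUIDE inconsistent when $p\ge4$.

## 4. Averages within nodes

From now on $M$ is large, and $c$ and $C$ denote positive constants that may change from line to line but do not depend on $M$, $x$ or $u$. For any rectangle $t$, let
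$$
v(t)=M\prod_lh_l(t).
$$
Call $X_l$ *narrow* in $t$ if $v(t)h_l(t)^{2\alpha}\le1$, and *wide* otherwise. By (C1), $Fe^{-L}\le f\le F$, and the density of $x_i$ is continuous and bounded away from zero.

For fixed time points put $\Lambda=1+\sup|g|$. Call a pattern $z$ *attainable* if, with positive probability, a schedule meets every $U_r$ with $z_r=1$. At least two patterns are attainable, and the others almost surely never occur.

The *core* of an attainable $z$ is the set of records that have such a schedule, satisfy $z_ry>\Lambda$ for every $r$ and every response $y$ in $U_r$, and have $L(w)\le L_0$. We choose $L_0$ so that every core has positive $\nu$-measure. A record in the core of $z$ receives pattern $z$ whenever the reference curve lies in $[-\Lambda,\Lambda]$.

We use the relative deviation inequality for Vapnik–Chervonenkis (VC) classes [Boucheron, Bousquet and Lugosi (2005), Section 5]. It states that, with probability at least $1-M^{-1}$, the number $N(A)$ of subjects in each set $A$ of a fixed VC class satisfies
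$$
|N(A)-MP(A)|\le C\big[\{MP(A)\log M\}^{1/2}+\log M\big].\tag{4.1}
$$

**Lemma 4.1.** *There is an $\eta>0$ such that the following hold with probability at least $1-M^{-1}$. Every rectangle has $n(t)\le C\{v(t)+\log M\}$, and every rectangle with $v(t)\ge M^{\kappa/2}$ has these properties:*

1. *$cv(t)\le n(t)\le Cv(t)$, and each core contains the records of at least $cv(t)$ subjects in $t$.*
2. *The sample mean of each $X_l$ is more than $\eta h_l(t)$ from both ends of its side.*
3. *If $X_l$ is narrow, each of its four groups has at least $cv(t)$ subjects.*

*Proof.* Apply (4.1) to rectangles and to products of rectangles with cores. This gives the bound on $n(t)$ and property 1.

Rescale the $l$th side to $[0,1]$. By (4.1), the empirical distribution function of $X_l$ in $t$ is within $O[\{\log M/v(t)\}^{1/2}]$ of the conditional one. The latter has a density bounded below, which gives property 2.

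If $X_l$ is narrow, then $h_l(t)\le M^{-\kappa/(4\alpha)}$, so its rescaled conditional density tends uniformly to one. The group boundaries then tend to $1/4$, $1/2$ and $3/4$, which gives property 3. ∎

On this event every node has $v(t)\ge cM^\kappa$ and has a candidate cut, and every terminal node has $v(t)\le CM^\kappa$. Each split multiplies $v$ by a factor between $1/Q$ and $1-1/Q$. Hence the depth is at most
$$
D=\lceil Q\log M\rceil .
$$

The next lemma accounts for the dependence of the nodes on the responses. Uniform bounds over rectangles serve the same purpose in Wager and Walther (2015) and Bettinger, Portier and Saumard (2026).

Given $x\in t$, let $H_l$ be the smallest power of two, possibly with negative exponent, that is at least $h_l(t)$. Define the box
$$
B_x(t)=[0,1]^p\cap\prod_l[x_l-H_l,x_l+H_l].
$$
It contains $t$, and its sides are at most four times as long as those of $t$.

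**Lemma 4.2.** *Let $\xi_i$ be a function of $(x_i,w_i)$ with $E(\xi_i\mid x_i)=0$ and $E(\xi_i^2\mid x_i)\le\Gamma$. For every $x$ and $v_0\ge1$,*
$$
E\sup_{t\ni x,\ v(t)\ge v_0}\frac1{v(t)}\Big|\sum_{i\in t}\xi_i\Big|\le C(\log M)^p(\Gamma/v_0)^{1/2}.
$$

*Proof.* These rectangles have sides at least $1/M$, so they give at most $C(\log M)^p$ boxes $B=B_x(t)$. For each box, the functions $\xi I_t$ with $t\subset B$ are a fixed function times a VC class, with envelope $|\xi|I_B$. The maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) bounds the expected supremum of the centered sums over such a class by $C\sqrt M$ times the $L^2$ norm of the envelope. This is at most $C\{\Gamma v(B)\}^{1/2}$. Use $v(t)\ge4^{-p}v(B)$ and sum over the boxes. ∎

Let $\bar g_t(u)$ be $\hat g_t(u)$ with $y_{ij}$ replaced by $g(x_i,u_{ij})$. Put $A_i=\sum_j\omega(u_{ij})$, and suppose that $E(A_i\mid x_i)\ge c$ and $E(A_i^2\mid x_i)\le\Gamma$. By Minkowski's inequality, $\xi_i=\sum_j\omega(u_{ij})\varepsilon_{ij}$ has $E(\xi_i^2\mid x_i)\le\sigma^2\Gamma$, whatever the correlations.

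Suppose also that $v_0\ge M^{\kappa/2}$ and that $\Gamma/v_0$ is at most a negative power of $M$. Apply Lemma 4.2 and Markov's inequality to $\xi_i$ and to $A_i-E(A_i\mid x_i)$, and use Lemma 4.1. With probability $1-O(M^{-c})$,
$$
\sum_{i\in t}A_i\ge cv(t)\quad\text{and}\quad|\hat g_t(u)-\bar g_t(u)|\le M^{-c}\qquad\text{for all }t\ni x\text{ with }v(t)\ge v_0.\tag{4.2}
$$

### 4.1. Fixed time points

Here $\Gamma=1$, and we take $v_0=M^{\kappa/2}$. By (4.2), the reference curves of all rectangles $t\ni x$ with $v(t)\ge M^{\kappa/2}$ lie in $[-\Lambda,\Lambda]$ with probability $1-O(M^{-c})$. By (C2), $|\bar g_t(u)-g(x,u)|$ is at most a constant times a positive power of $\max_lh_l(t)$.

### 4.2. Random time points

Condition (C3) gives $E(A_i\mid x_i)\ge c$. The Cauchy–Schwarz inequality gives
$$
E(A_i^2\mid x_i)\le E\Big\{m_i\sum_j\omega^2(u_{ij})\,\Big|\,x_i\Big\}\le C/b .
$$
Since $\beta<\kappa$, (4.2) holds with $v_0=cM^\kappa$. By (C2), $|\bar g_t(u)-g(x,u)|$ is at most a constant times a positive power of $b+\max_lh_l(t)$.

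In both cases, therefore, Theorem 3.1 will follow from bounds on the sides of $t(x)$. Let $\Omega_x$ be the event that the conclusions of Lemma 4.1 hold and that the reference curve lies in $[-\Lambda,\Lambda]$ for every $t\ni x$ with $v(t)\ge M^{\kappa/2}$. We have shown that $P(\Omega_x)=1-O(M^{-c})$ uniformly in $x$.

## 5. Shrinkage of the nodes

Fix $x$ and let $t_0\supset t_1\supset\cdots$ be the nodes containing it. As in Meinshausen (2006) and Wager and Athey (2018), we bound each side by counting splits. Here the count must be derived from the tests. The assumptions of the relevant part of Theorem 3.1 are in force throughout.

### 5.1. Narrow variables rarely have large statistics

**Lemma 5.1.** *There is a constant $A$ such that, on $\Omega_x$ and outside an event of probability $O(M^{-1})$,*
$$
\sum_s\ \sum_{l:\ X_l\text{ narrow in }t_s}\chi_l(t_s)\le A\log M .\tag{5.1}
$$

*Proof.* Let $B_s=t_s$ for grid search and $B_s=B_x(t_s)$ for full search. In either case the $B_s$ are nested, and $B_{s+1}$ has a bounded number of possible values given $B_s$ (and, for full search, its half-widths). Thus at most $M^C$ sequences $B_0,\dots,B_S$ with $S\le D$ can occur on $\Omega_x$. We fix one of these deterministic sequences and an index $l$, and take a union bound at the end.

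Let $s_0$ be the first index with $v(B_s)h_l(B_s)^{2\alpha}\le4^{p+2}$. The variable $X_l$ can be narrow in $t_s$ only if $s\ge s_0$, so we may assume that $s_0$ exists. Put $h=h_l(B_{s_0})$. It tends to zero because $v(B_{s_0})\ge M^{\kappa/2}$.

*Change of measure.* For $x'\in B_{s_0}$, let $f_0(x',w)$ be the average of $f(x',w)$ over $x_l'$ in the $l$th side of $B_{s_0}$. Elsewhere let $f_0=f$. On $B_{s_0}$ we have $|f/f_0-1|\le Lh^\alpha e^{Lh^\alpha}$. By (C1),
$$
M\iint\frac{(f-f_0)^2}{f_0}\le v(B_{s_0})h^{2\alpha}\int FL^2e^{2Lh^\alpha}d\nu\le C .
$$
Let $P_0$ and $E_0$ refer to samples from $f_0$. The likelihood ratio of the whole sample has second moment at most $e^C$ under $P_0$. Hence, for every event $G$,
$$
P(G)\le CP_0(G)^{1/2}.\tag{5.2}
$$

*Reduction to an empirical process.* For $s\ge s_0$, define a family $\mathcal C_s$ of subsets of the subjects in $B_s$.

- For grid search, it consists of the pattern classes of $B_s$.
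- For full search, it consists of all sets obtained by restricting the coordinates other than the $l$th to a rectangle and prescribing the pattern relative to some curve in the given linear space, truncated if applicable.

The first family has at most $2^d$ members. The second has bounded VC dimension. Indeed, on $n$ subjects the signs of the at most $Cn$ residuals take only polynomially many values as the curve ranges over a finite-dimensional space, and rectangles pick out only polynomially many subsets.

Let $\mu_s$ be the uniform distribution on the $l$th side of $B_s$. For $G\in\mathcal C_s$, intervals $J$ and $r\ge s$, put
$$
\mathcal E_{s,r}(G,J)=\sum_{i\in G,\ x_i\in B_r}\{I(x_{il}\in J)-\mu_r(J)\}.
$$
Write $\mathcal E_s=\mathcal E_{s,s}$, and let $\|\cdot\|$ denote the supremum over $G$ and $J$.

Suppose that the fixed sequence is the one that occurs. Let $J$ be the $l$th side of $t_s$, let $J_1,\dots,J_4$ be its four groups, and let $O_{az}$ be the cell counts. Comparing $\mathcal E_s$ at $J_a$ and at $J$ gives
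$$
|O_{az}-O_{\cdot z}\,\mu_s(J_a)/\mu_s(J)|\le2\|\mathcal E_s\|.
$$
Summing over $z$ and combining the two bounds gives $|O_{az}-O_{a\cdot}O_{\cdot z}/n(t_s)|\le C\|\mathcal E_s\|$. On $\Omega_x$, if $X_l$ is narrow, Lemma 4.1 shows that all expected counts are at least $cv(t_s)$. Therefore
$$
\chi_l(t_s)\le C\|\mathcal E_s\|/v(t_s)^{1/2}.\tag{5.3}
$$

*Martingale decomposition.* For $s_0\le r\le S$, let $\mathcal G_r$ be generated by all records, all coordinates other than the $l$th, the set of subjects in $B_r$, and the $x_{il}$ of subjects outside $B_r$. Let $\mathcal G_{S+1}$ be generated by the whole sample. These $\sigma$-fields increase, and $\mathcal C_s$ is $\mathcal G_s$-measurable.

Under $P_0$, given $\mathcal G_r$, the $x_{il}$ of subjects in $B_r$ are independent with law $\mu_r$. Thus $E_0(\mathcal E_s\mid\mathcal G_s)=0$ and $\mathcal E_s-E_0(\mathcal E_s\mid\mathcal G_r)=\mathcal E_{s,r}$. Telescoping yields
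$$
\|\mathcal E_s\|\le\sum_{r=s}^SE_0(\|\mathcal E_{s,r}\|\mid\mathcal G_{r+1}).\tag{5.4}
$$

Let $n_r=\max\{n(B_r),1\}$. Given $\mathcal G_r$, $\mathcal E_{s,r}$ is a centered sum of at most $n_r$ independent indicators indexed by a VC class. By symmetrization and the entropy bound, its expected supremum is at most $C\sqrt{n_r}$. The bounded differences inequality then gives, for every fixed $a>0$,
$$
E_0\{\exp(a\|\mathcal E_{s,r}\|/\sqrt{n_r})\mid\mathcal G_r\}\le C_a .
$$
Put $q=(1-1/Q)^{1/2}$ and
$$
Y_r=\sum_{s=s_0}^rq^{r-s}E_0(\|\mathcal E_{s,r}\|\mid\mathcal G_{r+1})/\sqrt{n_r}.
$$
This variable is $\mathcal G_{r+1}$-measurable. The weights $q^{r-s}$ sum to at most $1/(1-q)$, so Jensen's inequality gives $E_0(e^{Y_r}\mid\mathcal G_r)\le C$. Consequently $E_0\exp(\sum_rY_r)\le C^{D+1}\le M^C$.

On $\Omega_x$ we have $n_r\le Cq^{2(r-s)}v(t_s)$. By (5.3) and (5.4), the contribution of $X_l$ to (5.1) is therefore at most $C\sum_rY_r$. By Markov's inequality and (5.2),
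$$
P\Big(\sum_rY_r>A'\log M\Big)\le CM^{(C-A')/2}.
$$
For large $A'$, this survives the union bound over sequences and over $l$. ∎

Let $\Omega_x'$ be the event that both $\Omega_x$ and (5.1) hold.

### 5.2. Counting the splits

Fix a predictor $X_k$ and a number $\tau\in(0,a_1)$. We divide the splits on the path of $x$ into three types. A split is

- *direct* if $X_k$ is the selected variable or belongs to the selected pair;
- *quiet* if it is not direct and $P_l(t)\ge\tau$ for every $l\ne k$;
- *forced* otherwise.

At a quiet split $P_k(t)\ge\tau$, since otherwise $X_k$ would have been selected. At a forced split a single variable $X_l$, $l\ne k$, is selected, and $P_l(t)<\tau$. Hence $\chi_l(t)\ge z_\tau$, the upper $\tau/2$ quantile of the standard normal law.

Let $N_{\rm dir}$ and $N_{\rm qui}$ count the direct and quiet splits. Each direct split cuts a side at least as long as the current $k$th side, and some variable is cut at $N_{\rm dir}/p$ or more of them. Considering that variable just before the last of these cuts, we obtain
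$$
h_k(t(x))\le(1-1/Q)^{N_{\rm dir}/p-1}.\tag{5.5}
$$

**Lemma 5.2.** *If $\kappa<\kappa^*$, there are $\delta\in(0,1)$ and $\tau\in(0,a_1)$ such that $N_{\rm dir}+N_{\rm qui}\ge2\delta D$ on $\Omega_x'$.*

*Proof.* Call a forced split wide or narrow according to the status of its variable in the node being split. List the variables that have a wide forced split as $l_1,\dots,l_r$, in the order of their last such split. Since $X_k$ is not among them, $r\le p-1$.

Each split multiplies one side by a factor. Let $\rho_i$ be the product of these factors over all wide forced splits of $X_{l_i}$ except the last. Put $V_0=M$ and $V_i=M\rho_1\cdots\rho_i$.

At the node $t$ of the last wide forced split of $X_{l_i}$, we have $v(t)\le V_i$ and $h_{l_i}(t)\le V_i/V_{i-1}$. Because the variable is wide there,
$$
V_i(V_i/V_{i-1})^{2\alpha}>1,\qquad\text{that is,}\qquad V_i>V_{i-1}^\theta .
$$
Hence $V_r\ge M^{\kappa^*}$.

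Let $N$ count the splits that are not wide forced splits. Every factor is at least $1/Q$, so
$$
CM^\kappa\ge v(t(x))\ge M^{\kappa^*}Q^{-N-p}.
$$
With $4\delta=(\kappa^*-\kappa)/(Q\log Q)$, this gives $N\ge3\delta D$ for large $M$. By (5.1), there are at most $A\log M/z_\tau$ narrow forced splits. Choose $\tau$ so small that this is at most $\delta D$. ∎

We fix these values of $\delta$ and $\tau$.

### 5.3. An unused variable is sometimes significant

Say that $X_k$ is *silent* in $t$ if $P_k(t)\ge\tau$ and the sample mean of $X_k$ is more than $\eta h_k(t)$ from both ends of its side.

Fix two attainable patterns $z_1$ and $z_2$. Consider a split of $t$ on a variable other than $X_k$, with one child retained and the other discarded. Call it *open* if both of the following hold.

- $P_l(t)\ge\tau$ for all $l\ne k$.
- For $z=z_1$ and for $z=z_2$, the discarded child has at least $\gamma n(t)$ subjects whose record lies in the core of $z$ and whose pattern in $t$ is $z$.

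Given the set of subjects in $t$, openness does not depend on the values of $X_k$. By Lemma 4.1, we can fix $\gamma>0$ so that, on $\Omega_x$, every quiet split on the path of $x$ is open and $X_k$ is silent at it.

**Lemma 5.3.** *There is a $\pi\in(0,1)$ with the following property. Let a $\sigma$-field $\mathcal H$ determine all records, all coordinates other than the $k$th, a path of nodes with their sets of subjects, and $N$ open splits on that path at nodes with at least $M^\kappa$ subjects. Suppose that, given $\mathcal H$, the $x_{ik}$ are independent. Suppose also that, for each subject discarded at one of these splits, $x_{ik}$ has density proportional to $f$ on the $k$th side of the node being split. Then*
$$
P(X_k\text{ is silent at all }N\text{ splits}\mid\mathcal H)\le(1-\pi)^N .
$$

*Proof.* Consider the first of the splits, at a node $t$ with $n$ subjects. In its discarded child form $\lceil\gamma n\rceil$ disjoint pairs, each consisting of a core subject with pattern $z_1$ and a core subject with pattern $z_2$. Condition on $\mathcal H$ and on $x_{ik}$ for all unpaired subjects. This determines whether $X_k$ is silent at the later splits. By induction, it suffices to show that it is silent in $t$ with conditional probability at most $1-\pi$.

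The densities of the paired values are within a factor $e^{L_0}$ of uniform. Call a pair *separated* if one value lies in the first fraction $\eta$ of the side and the other in the last. With probability at least $1/2$, at least $cn$ pairs are separated. Suppose that this is so.

Condition further on the unordered values of the separated pairs and on the ordered values of the other pairs. This fixes the sample mean, the groups and both margins of the table. If the mean is within $\eta h_k(t)$ of an end, $X_k$ is not silent.

Otherwise, let $O$ count the subjects with pattern $z_1$ whose $x_{ik}$ is at most the mean. The orders within the separated pairs are independent, with odds between $e^{-2L_0}$ and $e^{2L_0}$. Thus $O$ is a constant plus a sum of independent Bernoulli variables with total variance at least $cn$.

Let $O^*$ be the sum of the expected counts, computed from the margins, of the two cells that make up $O$. It is fixed by the conditioning. The Cauchy–Schwarz inequality gives $\chi_k^2(t)\ge(O-O^*)^2/n$.

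Let $T$ be the upper $\tau$ quantile of the chi-squared law with $3(2^d-1)$ degrees of freedom, so that $\chi_k^2(t)>T$ implies $P_k(t)<\tau$. Apply the Berry–Esseen theorem to the tail of $O$ that points away from $O^*$. With $\Phi$ the standard normal distribution function,
$$
P\{|O-O^*|>(Tn)^{1/2}\}\ge\Phi\{-(T/c)^{1/2}\}-Cn^{-1/2}.
$$
Since $n\ge M^\kappa$, this is bounded away from zero. ∎

The actual path does not satisfy the independence hypothesis, because every selection on it inspects $X_k$. We now use the deletion property to replace it by paths that do.

### 5.4. Grid search

*Proof of Theorem 3.1(a).* A *script* is a subset of the depths $0,\dots,D-1$, together with a variable and one of the $Q-1$ grid positions for each depth in the subset.

Given a script, construct an auxiliary path of $x$. Make the prescribed split at each scripted depth, and use the algorithm with $X_k$ deleted at all other depths. Stop at depth $D$ or when fewer than $M^\kappa$ subjects remain. On $\Omega_x$, the deletion property shows that the actual path equals the auxiliary path for the script that lists its direct splits.

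Fix a script. Let $\mathcal H$ be generated by all records, all coordinates other than the $k$th, and the sets of subjects in the nodes of the auxiliary path. By induction on depth, $\mathcal H$ determines the nodes themselves.

Given the records and the other coordinates, specifying these sets of subjects amounts to restricting each $x_{ik}$ to a separate set. Hence the $x_{ik}$ are independent given $\mathcal H$. For a subject discarded at an unscripted split of $t$, the only restriction is that $x_{ik}$ lie in the $k$th side of $t$. Lemma 5.3 therefore applies to the open unscripted splits.

Let $0<\epsilon\le\delta$. Suppose that $\Omega_x'$ holds and $N_{\rm dir}\le\epsilon D$. By Lemma 5.2, some script with at most $\epsilon D$ entries then has at least $\delta D$ open unscripted splits, with $X_k$ silent at all its open unscripted splits. There are at most $(epQ/\epsilon)^{\epsilon D}$ scripts of this size. Thus
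$$
P(\Omega_x',\ N_{\rm dir}\le\epsilon D)\le\big\{(epQ/\epsilon)^{\epsilon}(1-\pi)^{\delta}\big\}^D .
$$
For small $\epsilon$, the expression in braces is less than one and the bound is $O(M^{-c})$.

By (5.5), $h_k(t(x))\le M^{-c}$ with probability $1-O(M^{-c})$. A union bound over $k$ gives the first assertion, and Section 4 gives the second. ∎

### 5.5. Full search

There are now too many scripts, and we average over $x$ instead.

*Proof of Theorem 3.1(b).* Let $R=\lceil(\log M)^{1/2}\rceil$. Fix a rectangle $t$ whose corners lie on the lattice of multiples of $M^{-3}$. Grow an auxiliary tree from $t$ with $X_k$ deleted. Say that $t$ *blocks* a point $x\in t$ if the path of $x$ in this tree has at least $2R$ open splits and $X_k$ is silent at those numbered $R+1,\dots,2R$.

Condition on all records, all coordinates other than the $k$th, and the set of subjects in $t$. The auxiliary tree is then fixed, and the hypotheses of Lemma 5.3 hold on each of its paths. The expected fraction of the volume of $t$ that is blocked is therefore at most $(1-\pi)^R$.

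The open splits numbered $R+1,\dots,2R$ occur at depth at least $R$. The blocked fraction is thus a sum of contributions from the nodes at depth $R$, each depending only on the $x_{ik}$ in its own node. These contributions are independent. Each is bounded by the relative volume of its node, which is at most $e^{-R/Q}$, and the relative volumes sum to at most one. By Hoeffding's inequality, the blocked fraction exceeds $(1-\pi)^R+(\log M)^{-2}$ with probability at most
$$
\exp\{-2e^{R/Q}(\log M)^{-4}\}.
$$
This is smaller than every power of $M$, while there are at most $(M^3+1)^{2p}$ lattice rectangles. With probability tending to one, each of them blocks at most a fraction $2(\log M)^{-2}$ of its volume.

Sum this bound over the nodes of the actual tree at depths $0,\dots,D$. The points blocked by one of these nodes have total volume at most $2(D+1)(\log M)^{-2}$, which tends to zero.

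Now suppose that $x$ is not such a point and that $\Omega_x'$ holds. By the deletion property, each maximal run of nondirect splits on its path is an initial part of its path in the auxiliary tree grown from the first node of the run. Within the run the open splits are exactly the quiet ones, and $X_k$ is silent at each. The run therefore contains fewer than $2R$ quiet splits. Lemma 5.2 gives
$$
2\delta D\le N_{\rm dir}+2R(N_{\rm dir}+1),
$$
so $N_{\rm dir}\ge c(\log M)^{1/2}$.

By (5.5) and Fubini's theorem, $\int P\{h_k(t(x))>\epsilon\}\,dx\to0$ for every $k$ and $\epsilon>0$. Section 4 completes the proof. ∎

## 6. Inconsistency with large nodes

The example hides each variable from the tests until it is first cut. After that, the variable attracts all the splits until its signal is exhausted.

*Proof of Theorem 3.2.* Let $0<\zeta\le\min\{1/(8Q),1/(100p)\}$ be a constant to be chosen. Let $\phi$ be a Hölder function of order $\alpha$ with period $1/4$ and values in $[-\zeta,1]$, such that
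$$
\phi(s)=s^\alpha\qquad\text{for }0\le s\le1/4-\zeta .
$$
If $\alpha=1$, take $\phi$ infinitely differentiable. Let $x_i$ be uniform, $g(x)=\sum_l\phi(x_l)$, and the errors independent standard normal. Conditions (C1)–(C3) hold. Take $x=0$ or, if $\alpha=1$, any $x\in[0,\zeta]^p$.

Apply (4.1) to products of rectangles with half-lines for the response, and apply (4.2). With probability tending to one, the following hold for every $t\ni x$ with $v(t)\ge M^{\kappa/2}$.

- The rescaled group boundaries are within $C\{\log M/v(t)\}^{1/2}$ of $1/4$, $1/2$ and $3/4$.
- The mean response $\bar y_t$ differs from the average of $g$ over $t$ by $o(1)$, uniformly in $t$.

For the second statement we also use the additivity of $g$ and the uniform continuity of $\phi$. We work on this event and that of Lemma 4.1.

*Size of the statistics.* For a node $t$ on the path of $x$ and a variable $X_l$, define
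$$
\Psi(y)=E\,\Phi\Big\{y+\sum_{l'\ne l}\phi(X_{l'}')-\bar y_t\Big\},
$$
where $X'$ is uniform on $t$ and $\bar y_t$ is held fixed. On $[-1,1]$, the functions $\Psi$, $1-\Psi$ and $\Psi'$ are bounded below by a positive constant depending only on $p$.

Let $\psi_a$ be the average of $\Psi\circ\phi$ over the $a$th quarter of the $l$th side, and let $\Delta_l=\max_{a,a'}|\psi_a-\psi_{a'}|$. By (4.1), the counts in row $a$ are $v(t)\psi_a/4$ and $v(t)(1-\psi_a)/4$, up to errors $O[\{v(t)\log M\}^{1/2}]$. Every table thus has three degrees of freedom, and
$$
c\sqrt{v(t)}\,\Delta_l-C\sqrt{\log M}\le\chi_l(t)\le C\sqrt{v(t)}\,\Delta_l+C\sqrt{\log M}.\tag{6.1}
$$

If $X_l$ has not been cut, periodicity gives $\Delta_l=0$. We claim that, if it has been cut,
$$
\Delta_l\ge c\,h_l(t)^\alpha .\tag{6.2}
$$

First let the side be $[0,4r]$, so that $r\le1/4-1/(4Q)$. If $2r\le1/4-\zeta$, then
$$
\psi_2-\psi_1\ge c\inf_{0\le s\le r}\{(s+r)^\alpha-s^\alpha\}=c(2^\alpha-1)r^\alpha .
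$$
Otherwise $r>1/10$. Put $r'=\min(r,1/4-r)$, which is at least $\min\{1/10,1/(4Q)\}$. Replacing $\phi(s)$ by $(s\bmod1/4)^\alpha$ changes $r(\psi_2-\psi_1)$ by at most $2\zeta$. After the replacement, periodicity shows that this quantity equals
$$
\int_r^{r+r'}\Psi(s^\alpha)\,ds-\int_{r-r'}^r\Psi(s^\alpha)\,ds\ge c\alpha r'^2,
$$
where $c$ depends only on $p$. Choosing $\zeta$ small enough proves (6.2) for these sides.

If $x=0$, all sides have this form. If $\alpha=1$ and $x\in[0,\zeta]^p$, a cut of a side $[0,h]$ with $h>1/8$ lies above $\zeta$. Hence every side either has this form or lies in $[0,1/8]$. There $\phi$ is linear, and (6.2) is immediate.

*Order of the cuts.* By (6.1) and (6.2), there is a constant $C_1\ge1$ with the following property. If a variable that has already been cut satisfies $v(t)h_l(t)^{2\alpha}\ge C_1\log M$, then its $p$-value is below $a_1$ and below those of all uncut variables. No new variable can be cut at such a node.

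Suppose that all $p$ variables are cut on the path of $x$. Let $v_i$ be the value of $v$ at the node where the $i$th of them is first cut, so that $v_1=M$. Let $h$ be the side length of the $i$th variable at the node where the next variable is first cut. Then
$$
v_{i+1}\le v_ih\qquad\text{and}\qquad v_{i+1}h^{2\alpha}<C_1\log M .
$$
These inequalities imply $v_{i+1}\le(C_1\log M)v_i^\theta$. Hence
$$
v_p\le(C_1\log M)^{p-1}M^{\kappa^*}.
$$
Since $\kappa>\kappa^*$, this contradicts $v_p\ge cM^\kappa$. Some variable is therefore never cut on the path.

We have $\int_0^1\phi\ge4\int_0^{1/5}s\,ds-\zeta=0.08-\zeta$. The average of $g$ over each node on the path is consequently at least $0.08-p\zeta$, while $g(x)\le p\zeta$. Every node on the path thus satisfies
$$
\bar y_t-g(x)\ge0.06-o(1).
$$
This proves the assertion for the tree and for all its pruned subtrees. ∎

## 7. Concluding remarks

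For Algorithm 2.1, the assumption that the regression function becomes nearly constant within nodes can be replaced by a choice of node size. The critical exponent has a simple interpretation. Each competing variable can hold the attention of the tests while the node size falls from $n$ to about $n^\theta$, and there are $p-1$ competitors. Below that size, chance fluctuations suffice to give every variable its turn.

Moderate pruning preserves consistency in the integrated sense of Theorem 3.1(b). For complete multiresponse data, let $T$ be the full tree. Let $T'$ be a subtree minimizing the residual sum of squares plus $\lambda_M$ times the number of terminal nodes. The increase in the residual sum of squares is
$$
\sum_{t\in T}n(t)\|\bar y_t-\bar y_{t'}\|^2\le\lambda_M|T|,
$$
where $t'$ is the terminal node of $T'$ containing $t$. On the event of Lemma 4.1, $n(t)\ge cv(t)$ and $|T|\le CM^{1-\kappa}$. Therefore $\int\|\hat g_T-\hat g_{T'}\|^2dx\le C\lambda_MM^{-\kappa}$, which vanishes if $\lambda_M=o(M^\kappa)$.

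Our conditions on the data are stronger than those of Loh and Zheng (2013) in some respects, since we require identically distributed subjects, continuous predictors and a smooth density. The exponent $c$ in Theorem 3.1(a) is not claimed to be optimal. We have not treated the boundary case $\kappa=\kappa^*$, cross-validated pruning, the original pair search or unrestricted end cuts. End cuts are known to cause pointwise failures for CART [Cattaneo, Klusowski and Tian (2022)], and their effect on GUIDE remains to be determined.
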